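# Dispensing with Noise Forwarding Can Cost Decoding Delay in the Relay-Eavesdropper Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iyer proposed a scheme for the relay-eavesdropper channel in which the relay uses no private randomness and the receiver decodes within two blocks. We show that these two features can conflict, whatever the code. The setting is weak secrecy, with one new message per block and a relay that reacts once per block. We give a binary channel on which either feature alone is free, while the two together cost exactly half of the secrecy capacity. Two-block decoding never costs a deterministic relay more than half, provided the ordinary capacity is achievable with two-block decoding. We then give finite channels on which a randomized relay attains the secrecy capacity in two blocks, whereas a deterministic relay attains it only in the limit of infinite delay. For these channels we find the exact exponent, as a function of the delay, of both the rate loss and the relay randomness needed to avoid it. The converses hold for arbitrary nonlinear codes.

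## I. Introduction

Lai and El Gamal [1] introduced noise forwarding (NF), in which a trusted relay transmits random codewords to confuse an eavesdropper (Eve). Higher secrecy rates were later obtained by not requiring the relay's codeword to be decoded [2], and by noisy network coding [3]. The compress-forward scheme of [1] uses backward decoding, so the receiver (Bob) waits until the last block. Iyer [4] proposed to remove both the relay's randomness and the wait. His relay sends a Wyner-Ziv bin index of its observation, and Bob uses a sliding window of two blocks.

There is good reason to expect a short window to be harmless. Without secrecy, decode-forward and compress-forward both work with two blocks [5], and noisy network coding achieves the same rates with sliding-window and backward decoding [6]. We show that a short window can be costly precisely because NF has been removed. *A deterministic relay can protect a message by exchanging it for channel noise, but it must first wait to see that noise. A relay with private randomness can prepare a key before the message arrives.*

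We prove two results. Theorem 1 finds the worst-case cost of two-block decoding to a deterministic relay, among channels whose ordinary capacity is achievable in two blocks. The cost is a factor of two, and it is incurred on a channel where NF avoids it entirely. Theorem 2 gives channels on which no finite window replaces NF, and determines the exponential rate at which delay can be traded for randomness on them. It also shows that one of the rates stated in [4] is not achievable.

In related work, Bloch and Kliewer [7] and Watanabe and Oohama [8] studied wiretap coding with limited randomness. Closest to us, Papadopoulos, Czap and Fragouli [9] studied erasure line networks with feedback and limited relay randomness. They and Czap et al. [10] use uncoded retransmission to limit what Eve collects, and our second channel builds on this idea. These papers impose no decoding deadline. Converses under deadlines are known for streaming without secrecy [11], [12]. We know of no earlier converse that ties the relay's randomness to the deadline. Our schemes use the standard device of turning feedback into a key for a later block [13]. The converse uses a sampling inequality for submodular functions [14] and a second-moment argument in the spirit of Witsenhausen [15].

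## II. Model: Relay-Eavesdropper Channel with a Deadline

The channel $p(y_2,y_3,z|x_1,x_2)$ is memoryless with finite alphabets. The transmitter (Alice) sends $X_1$. The relay sends $X_2$ and receives $Y_2$. Bob receives $Y_3$ and Eve receives $Z$.

Logarithms are binary and bits are added modulo 2. A subscript $t$ denotes block $t$, and a superscript $t$ denotes blocks $1,\dots,t$. In the proofs, a symbol without a block index denotes the whole transmission, and out-of-range blocks are empty. For a set $\mathcal G$ of positions, $N_{\mathcal G}$ is the corresponding subvector of $N$.

A code with delay $d\ge2$, rate $R$ and relay randomness rate $r$ uses $L=B+d-1$ blocks of $n$ channel uses.

- The messages $W_1,\dots,W_B$ are independent and uniform on $\lfloor nR\rfloor$ bits.
- Alice's input in block $t$ is a function of $W^t$ and her unlimited private randomness.
- The relay's input in block $t$ is a function of its outputs in blocks $1,\dots,t-1$ and a private seed $\Theta$ with $H(\Theta)\le nLr$.
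- Bob forms $\hat W_t$ from his outputs in blocks $1,\dots,t+d-1$.

The rate $R$ is achievable if, for every $\epsilon>0$, all large $B$ and all large $n$ (depending on $B$), some code satisfies

$$\max_t\Pr[\hat W_t\ne W_t]\le\epsilon,\qquad I(W;Z)\le\epsilon nB .$$

Let $C_d(r)$ be the supremum of achievable rates, and let $C_\infty(r)=\sup_dC_d(r)$. Let $C^\circ$ be the supremum for $d=2$ and $r=0$ when secrecy is not required.

Dispensing with NF means $r=0$. The scheme of [4] has $d=2$ and $r=0$. The relay's latency of one block is essential to the model, since otherwise a block could be subdivided.

We use two channels. All noise variables are drawn independently at each use.

**Channel 1.** Alice sends a bit $M$, the relay sends two bits $(S,U)$, and $N$ is a uniform bit. The outputs are

$$Y_2=(M,N),\qquad Y_3=(S+N,\ U),\qquad Z=(N,\ U).$$

**Channel 2, with parameter $m\ge3$.** Alice sends $(M,A)\in\mathbb F_2^4\times\mathbb F_2$. The relay sends $(S,U,J)\in\mathbb F_2^4\times\mathbb F_2^{2m}\times\mathbb F_2$. The noise $N$ is uniform on $\mathbb F_2^4$, and $F$ is a uniformly random subset of its positions. Each position of $U$ receives an independent uniform label in $\{1,\dots,m\}$. Let $T$ be the positions labelled 1 or 2, and $E$ those labelled 1. The outputs are

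$$Y_2=(M,N,T),\qquad Y_3=(A,\ S+N,\ T,\ U_T),\qquad Z=(A+J,\ F,\ N_F,\ T,\ E,\ U_E).$$

Thus $U$ crosses an erasure link with erasure probability

$$\beta=1-2/m,$$

and Eve overhears half of the bits that arrive. She also overhears half of the noise bits. The relay learns which bits arrived, but not which bits Eve overheard.

Alice's input alphabet limits every rate to 1 on Channel 1 and to 5 on Channel 2.

## III. Inner and Outer Bounds

**Theorem 1 (two blocks).**

(a) For every channel with $C_\infty(0)>0$ and $C^\circ>0$,

$$C_2(0)\ \ge\ \frac{C_\infty(0)\,C^\circ}{C_\infty(0)+C^\circ}.$$

In particular, $C_2(0)\ge\frac12C_\infty(0)$ whenever $C^\circ$ equals the ordinary relay capacity.

(b) Channel 1 has $C^\circ=C_3(0)=1$ and

$$C_2(r)=\min\Big\{1,\ \frac{1+r}2\Big\}.$$

So the factor $\frac12$ in (a) is attained on a channel where NF achieves the secrecy capacity in two blocks.

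**Theorem 2 (longer windows).** For every $m\ge3$, Channel 2 has $C^\circ=C_2(5)=C_\infty(0)=5$. For all $r\ge0$,

$$C_d(r)\ \ge\ \min\{5,\ 5+r-\beta^{\,d-3}\}\qquad(d\ge3),\tag{1}$$

$$C_d(r)\ \le\ 5+r-\frac{\beta^{\,d}}{10^5\,m^4\,d}\qquad(d\ge2).\tag{2}$$

Let $r_d=\inf\{r:C_d(r)=5\}$ be the relay randomness needed to attain the secrecy capacity with delay $d$. Then $r_d>0$ for every $d$, and

$$\lim_{d\to\infty}\frac1d\log\big(5-C_d(0)\big)=\lim_{d\to\infty}\frac1d\log r_d=\log\beta .$$

The last sentence of the theorem follows from (1) and (2). The achievability claims are proved in Section IV and the converses in Section V.

**Remark 3.** Taking $m=d+2$ in (2) gives $5-C_d(0)\ge10^{-6}(d+2)^{-5}$. So the decay of the loss with $d$ is not exponential uniformly over channels.

**Remark 4.** On Channel 2, take independent uniform inputs and the compression variable $\hat Y_2=M$. Then

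$$I(X_2;Y_3)=4,\quad I(X_2;Z)=2,\quad I(X_2;Z|X_1)=3,$$
$$I(X_1;Z)=I(\hat Y_2;Y_3|X_2)=0,\quad I(X_1;\hat Y_2,Y_3|X_2)=5,$$

and the quantities $WZ^{Bob}$ and $WZ^{Eve}$ of [4] both equal 4. This is Case 1(b)(i) of [4, Theorem 1], whose final formula evaluates to 5. By (2), no deterministic relay achieves that rate with any finite delay. The formula is obtained there by lowering the compression rate to 4, outside its prescribed interval $(6,8)$.

## IV. Achievability Schemes

### A. Theorem 1(a)

Fix $d$ and positive rates $R_s<C_d(0)$ and $R_o<C^\circ$. Split every block in the proportions $\theta:1-\theta$, where $\theta R_s=(1-\theta)R_o=R$.

On the first parts, run a secure code with delay $d$. Its messages are uniform keys $\kappa_1,\dots,\kappa_{B-d}$ drawn by Alice. On the second parts, run a two-block code without secrecy. It carries $W_t$ for $t\le d$ and $W_t+\kappa_{t-d}$ for $t>d$. Bob has $\kappa_{t-d}$ by block $t-1$, so he decodes $W_t$ by block $t+1$.

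Let $Z'$ be Eve's output on the first parts, and let $W'=(W_t)_{t>d}$. Then

$$I(W;Z)\le H(W^d)+I(W';W'+\kappa\mid Z')\le dnR+I(\kappa;Z').$$

This is negligible compared with $nB$ as $B$ grows. The rate is $R=R_sR_o/(R_s+R_o)$, which proves (a). ∎

### B. Channel 1

*Without secrecy:* The relay sends $U_{t+1}=M_t=W_t$. Hence $C^\circ=1$.

*Three blocks, deterministic relay:* The relay sends $S_{t+1}=M_t=W_t$, and then $U_{t+2}=N_{t+1}$. Bob adds these two receptions to obtain $W_t$. Eve sees only noise. Hence $C_3(0)=1$.

*Two blocks:* Let $r\le1$ and $R<(1+r)/2$. Alice fills $M_t$ with $W_t$ and with fresh random bits at rate $1-R$. Since $r+1-R>R$, the relay has $\lfloor nR\rfloor$ fresh random bits at the start of each block $t\ge2$. It sends them in $S_t$.

After the block, both the relay and Bob know $D_t=S_t+N_t$ on those positions. The relay sends $U_{t+1}=W_t+D_t$. These pads are uniform and independent of $(W,N)$, so only $W_1$ can leak.

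### C. Channel 2

Put $k=4n$. Fix a small $\delta>0$ and let $k'=\lfloor(1-3\delta)k\rfloor$. Unused input positions are set to zero.

*Two blocks:* Alice places $k'$ message bits in $M_t$ and $n$ in $A_t$. The erasure link has capacity $k$ bits per block, so the relay can deliver $M_t$ in block $t+1$. Hence $C^\circ=5$.

For secrecy, let the relay draw $S_t$ and $J_t$ uniformly, which takes $r=5$. It erasure-encodes the first $k'$ bits of $M_t+D_t$, where $D_t=S_t+N_t$, instead of those of $M_t$. The pair $(D,J)$ is uniform and independent of the messages and the noise, so nothing leaks. Hence $C_2(5)=5$.

We now prove (1). Put $q=d-3$ and

$$k''=\big\lfloor(1-\delta)(1-\beta^q)k'/4\big\rfloor,\qquad k'''=\min\{\lfloor nr\rfloor,\ n-k''\}.$$

*Codebook generation:* Fix an erasure code and a binary $k''\times k'$ matrix $\Phi$, chosen below.

*Transmitter encoding:* Alice places $k'$ bits of $W_t$ in $M_t$, and the other $k''+k'''$ bits in $A_t$.

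*Relay encoding:* The relay sends $S_{t+1}=M_t$. Let $N'_t$ be the $k'$ noise bits added to the message bits in that block. The relay delivers $N'_t$ on $U$ in $q+1$ rounds, which occupy blocks $t+2,\dots,t+d-1$.

- In each round $i=0,\dots,q-1$, it sends uncoded the bits that have not yet arrived. It uses $\lceil(1+\delta)\beta^ik'\rceil$ reserved positions.
- In the last round, it erasure-encodes the remaining bits into $\lceil(1+\delta)^2\beta^qk'm/2\rceil$ reserved positions.

Since $\sum_{i<q}\beta^i+\beta^qm/2=m/2$, the reservations for all rounds together fit into the $2mn$ positions of one block. The relay also sets $J_{t+2}$ to $\Phi N'_t$, followed by $k'''$ fresh seed bits.

*Decoding at Bob:* Bob knows the erasure pattern. For fixed $B$ and $n\to\infty$, with probability tending to one, no reservation overflows and every last round is decoded. Bob then has $N'_t$, and hence $W_t$, by block $t+d-1$.

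*Leakage:* Call a bit of $N'_t$ *hidden* if it lies outside $F$ and arrived in an uncoded round with label 2. A hidden bit affects Eve's output only through $J_{t+2}$. The hidden set depends only on the labels and $F$, and its size is concentrated around $(1-\beta^q)k'/4$.

A uniformly random $\Phi$ therefore has full row rank on the hidden columns for every $t$, with probability tending to one. Fix a $\Phi$ for which this remains true. On that event, the used parts of $J_3,\dots,J_B$ are jointly uniform and independent of the messages and the non-hidden noise.

Eve's output depends on $W$ only through $A+J$. Thus only $A_1$ and $A_2$ can leak, and $I(W;Z)\le2n+o(n)$. Letting $B\to\infty$ and $\delta\to0$ proves (1), and with it $C_\infty(0)=5$. ∎

## V. Equivocation Calculations

### A. Converse for Channel 1

Let $d=2$. Write $o(nB)$ for terms that are negligible compared with $nB$ as $\epsilon\to0$ and $B,n\to\infty$.

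The outputs $Y_3$ and $U$ are functions of $(M,\Theta,N)$, and $N$ is independent of $(M,\Theta)$. Secrecy and Fano's inequality give

$$nBR-o(nB)\le H(M,\Theta\mid N,U)\le nL(1+r)-H(U|N).\tag{3}$$

Now let $\Pi_t=(M^{t-1},\Theta,N^t)$. It is independent of $W_t$ and determines Bob's first $t$ blocks, including $U^t$. Also, $S_{t+1}+N_{t+1}$ is independent of $(W_t,\Pi_t,U_{t+1})$. Therefore

$$I(W_t;Y_3^{t+1})\le I(W_t;U_{t+1}\mid\Pi_t)\le H(U_{t+1}\mid U^t,N^t).$$

Future noise is independent of the past, so the right-hand sides sum to at most $H(U|N)$. The deadline thus forces $H(U|N)\ge nBR-o(nB)$. Together with (3), this gives $2R\le1+r$ and completes the proof of Theorem 1. ∎

### B. Two lemmas

The converse for Channel 2 shows that a code near capacity must behave like uncoded retransmission, which cannot meet a deadline. The first lemma turns a bound on what Eve overhears into approximate independence across every split of the positions.

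**Lemma 5.** Let $N$ have independent coordinates, and let $V$ be any random vector. Let $E$ and $F$ be uniformly random subsets of the positions of $V$ and $N$, independent of each other and of $(V,N)$. Put

$$\lambda=4H(V_E\mid N_F,E,F)-H(V).$$

Then $H(V|N)\le\lambda$. Moreover, for all fixed sets $\mathcal A$ and $\mathcal G$, each of the following is at most $4\lambda$:

(i) $H(V_{\mathcal A}|N_{\mathcal G})+H(V_{\mathcal A}|N_{\mathcal G^c})-H(V_{\mathcal A})$;

(ii) $I(N_{\mathcal G};N_{\mathcal G^c}\mid V_{\mathcal A})$;

(iii) $I(V_{\mathcal A};V_{\mathcal A^c}\mid N_{\mathcal G})$.

*Proof.* For any variable $Q$, independence of the coordinates of $N$ gives

$$\phi(Q):=H(Q|N_{\mathcal G})+H(Q|N_{\mathcal G^c})-H(Q)=H(Q|N)+I(N_{\mathcal G};N_{\mathcal G^c}|Q)\ge0 .$$

Define

$$f(\mathcal A,\mathcal G)=\sum_{\mathcal A'\in\{\mathcal A,\mathcal A^c\}}\ \sum_{\mathcal G'\in\{\mathcal G,\mathcal G^c\}}H(V_{\mathcal A'}|N_{\mathcal G'})\ -\ H(V).$$

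Then $\mathbb Ef(E,F)=\lambda$, and

$$\begin{aligned}f&=\phi(V_{\mathcal A})+\phi(V_{\mathcal A^c})+I(V_{\mathcal A};V_{\mathcal A^c})\\&=\phi(V)+I(V_{\mathcal A};V_{\mathcal A^c}|N_{\mathcal G})+I(V_{\mathcal A};V_{\mathcal A^c}|N_{\mathcal G^c}).\end{aligned}$$

So $f$ dominates $H(V|N)$ and each of (i)–(iii). Averaging gives $H(V|N)\le\lambda$. It remains to show that $f\le4\lambda$.

In each argument separately, $f$ is nonnegative, invariant under complementation, and submodular. Submodularity in $\mathcal G$ holds because $H(N_{\mathcal G})$ is additive in $\mathcal G$. For a submodular $g$ and a uniformly random set $\mathcal R$, we have [14]

$$4\,\mathbb Eg(\mathcal R)\ge g(\emptyset)+g(\mathcal A)+g(\mathcal A^c)+g(\mathcal A\cup\mathcal A^c).$$

(Apply submodularity to $\mathcal R$ and $\mathcal R\triangle\mathcal A$, then repeat with $\mathcal A^c$.) Using this once in each argument gives $f(\mathcal A,\mathcal G)\le2\,\mathbb Ef(E,\mathcal G)\le4\lambda$. ∎

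The second lemma says that pairwise independent descriptions of a uniform string cannot together overcount its bits, provided that each leaves two random halves of the string nearly independent. The proviso excludes parity checks.

**Lemma 6.** Let $\nu$ be uniform on $\mathbb F_2^k$ and independent of $\Gamma$. Let $F$ be a uniformly random subset of its positions, independent of $(\nu,\Gamma,Q_1,\dots,Q_m)$. Condition all information quantities on $(\Gamma,F)$, and write

$$\iota(Q)=I(\nu;Q\mid\nu_F).$$

Suppose that $I(\nu_F;\nu_{F^c}|Q_i)\le\eta$ for all $i$, that $I(Q_i;Q_l|\nu_F)\le\eta$ for $i\ne l$, and that $\iota(Q_l)\le x$ for $l\ge2$. Then

$$\sum_{i=1}^m\iota(Q_i)\le\frac k2+m\eta+\frac32m(m-1)\sqrt{x\eta}.$$

*Proof.* Put $\Pi=(\Gamma,F,\nu_F)$. For $j\notin F$, put $\chi_j=(-1)^{\nu_j}$ and $u_{i,j}=\mathbb E[\chi_j|Q_i,\Pi]$. Use the inner product $\langle u,v\rangle=\mathbb E\sum_{j\notin F}u_jv_j$.

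Let $\mu_i$ be the average over $F$ of $\sum_{j\notin F}I(\nu_j;Q_i|\nu_F)$. A bit whose sign has mean $u$ has entropy between $1-u^2$ and $1-u^2/(2\ln2)$. Also, mutual information is superadditive over independent bits. Hence

$$\mu_i\le\|u_i\|^2\le(2\ln2)\,\mu_i\le(2\ln2)\,\iota(Q_i).\tag{4}$$

Toggling the membership of $j$ preserves the law of $F$. Thus, on average over $F$,

$$\sum_{j\notin F}H(\nu_j|\nu_F,Q_i)=\sum_{j\in F}H(\nu_j|\nu_{F\setminus j},Q_i)\le H(\nu_F|Q_i).$$

Since $F$ and $F^c$ have the same law, it follows that

$$\mu_i\ge I(\nu_F;Q_i)=I(\nu_{F^c};Q_i)=\iota(Q_i)-I(\nu_F;\nu_{F^c}|Q_i)\ge\iota(Q_i)-\eta.\tag{5}$$

For $i<l$, put $w_j=\mathbb E[u_{i,j}|Q_l,\Pi]$, so that $\langle u_i,u_l\rangle=\langle w,u_l\rangle$. Draw $\tilde\nu$ from the law of $\nu$ given $(Q_i,\Pi)$, conditionally independently of $Q_l$. Given $\Pi$, the string $\tilde\nu_{F^c}$ is uniform, and $w_j=\mathbb E[(-1)^{\tilde\nu_j}|Q_l,\Pi]$. The argument for (4) and data processing give

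$$\|w\|^2\le(2\ln2)\,I(\tilde\nu;Q_l|\nu_F)\le(2\ln2)\,\eta .$$

By Cauchy–Schwarz and (4), $\langle u_i,u_l\rangle\le(2\ln2)\sqrt{x\eta}\le\frac32\sqrt{x\eta}$.

Finally, $\langle\chi,u_i\rangle=\|u_i\|^2$, so

$$0\le\Big\|\chi-\sum_iu_i\Big\|^2=\frac k2-\sum_i\|u_i\|^2+2\sum_{i<l}\langle u_i,u_l\rangle .$$

Combining this with (4) and (5) proves the lemma. ∎

### C. Converse for Channel 2

Fix any code with $B\ge2$. Put $k=4n$ and $K=Lk$. Let $V=U_T$ be the bits that arrive, and let $D=S+N$ and $O=(A,D)$.

All information quantities below are conditioned on the labels and on $F$. These patterns are independent of $(W,M,A,\Theta,N)$. The conditioning does not change the leakage, because Eve knows $(T,E,F)$ and the remaining label information affects nothing.

Given $T$, the sets $E\subseteq T$ and $F$ are uniformly random and independent of $(V,N)$. We apply Lemma 5 for each value of $T$ and of any further conditioning variable, and then average. Its sets $\mathcal A$ and $\mathcal G$ may depend on the patterns.

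Define

$$\sigma=\max\Big\{\tfrac54K-H(W),\ \ I(W;Z),\ \ \sum_tH(W_t|Y_3^{t+d-1}),\ \ H(\Theta)\Big\}.$$

For an achievable rate $R$, Fano's inequality gives codes along which

$$\limsup\frac{\sigma}{n(L-d)}\le\max\{5-R,\ r\}.\tag{6}$$

We show that $\sigma$ cannot be small.

**Step 1: Eve must overhear as little as possible.**

We have $H(W|M,A)\le H(W|Y_3)\le\sigma$, so $I(W;M,A)\ge\frac54K-2\sigma$. Since $M$ has $K$ bits and $A$ has $K/4$ bits,

$$H(M,A|W)\le2\sigma,\qquad H(A|M)\ge K/4-2\sigma.$$

Eve's output is a function of $(M,A,\Theta,N)$. Therefore

$$H(Z)\le H(Z|W)+\sigma\le K+4\sigma .$$

On the other hand, $V$ and $J$ are functions of $(M,\Theta,N)$, so

$$H(Z)\ge H(N_F)+H(V_E|N_F)+H(A|M).$$

Since $H(N_F)=K/2$, we obtain $H(V_E|N_F)\le K/4+6\sigma$.

Each $N_t$ is fresh when $S_t$ is sent. Hence $D$ is uniform and independent of $(W,M,A,\Theta)$. Thus $H(Y_3)\ge H(W,D)-\sigma\ge\frac94K-2\sigma$. As $Y_3=(O,V)$ and $O$ has $\frac54K$ bits,

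$$H(V|O)\ge K-2\sigma.$$

By these bounds and Lemma 5,

$$H(V|N)\le\lambda:=4H(V_E|N_F)-H(V)\le26\sigma.\tag{7}$$

**Step 2: The arriving bits must reveal the noise on time.**

Define the nonnegative quantities

$$a_t=H(V_t|V^{t-1},N^{t-1}),\qquad b_t=k-H(V_t|V^{t-1},N^{t-d-1}),\qquad c_t=H(N_t|N^{t-1},V^{t+d}).$$

Here $b_t\ge0$ because $V_t$ has $k$ bits on average. We claim that

$$\sum_ta_t\le26\sigma,\qquad\sum_tb_t\le\sum_tc_t\le32\sigma.\tag{8}$$

Future noise is independent of the past, so $\sum_ta_t=H(V|N)$. This gives the first bound.

Next expand $H(N,V)$ by the chain rule in the order $V^{d+1},N_1,V_{d+2},N_2,\dots$. This gives

$$K\le H(N,V)=K-\sum_tb_t+\sum_tc_t,$$

so $\sum_tb_t\le\sum_tc_t$.

To bound the last sum, put $\Omega_t=(V^{t+d},O)$. Then

$$c_t=I(N_t;O|N^{t-1},V^{t+d})+I(N_t;W^t|N^{t-1},\Omega_t)+H(N_t|N^{t-1},\Omega_t,W^t).$$

We sum the three terms separately.

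- By the same chain rule, the first terms sum to at most $I(N,V;O)\le K+H(V|N)-H(V|O)\le28\sigma$.
- Put $g_t=H(W^t|N^t,\Omega_t)$. The second term is at most $H(W_t|\Omega_t)+g_{t-1}-g_t$. Since $\Omega_t$ contains $Y_3^{t+d-1}$, these terms sum to at most $\sigma$.
- By recursion on $N_t=D_t+S_t$, the string $N^t$ is a function of $(M^{t-1},\Theta,D^t)$. Later messages are independent of $(W^t,M^t,\Theta,D)$. So the third term is at most $H(N_t|N^{t-1},D,W)$. These terms sum to at most $H(N|D,W)\le H(M,\Theta|W)\le3\sigma$.

This proves (8).

**Step 3: Some window of $d$ blocks inherits these properties.**

For $1\le s\le L-d$, put

$$V^{[s]}=(V_{s+1},\dots,V_{s+d}),\qquad\Gamma_s=(N^{s-d},V^{s-d}),$$

$$\lambda_s=4H(V^{[s]}_E|\Gamma_s,N_F)-H(V^{[s]}|\Gamma_s).$$

Given $\Gamma_s$, the coordinates of $N$ are still independent. So Lemma 5 applies to $V^{[s]}$ conditionally on $\Gamma_s$, with parameter $\lambda_s$. By the definition of $b_t$,

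$$H(V^{[s]}|\Gamma_s)\ge dk-\sum_{t=s+1}^{s+d}b_t .\tag{9}$$

Let $\mathcal S$ be the values of $s$ in one residue class modulo $2d$. Let $\mathcal A$ be the positions of $E$ lying in the corresponding windows. These windows are disjoint, and $\Gamma_s$ contains all the earlier ones. The chain rule gives

$$\sum_{s\in\mathcal S}H(V^{[s]}_E|\Gamma_s,N_F)\le H(V_{\mathcal A}|N_F).$$

Apply Lemma 5(i) to the whole transmission, with $\mathcal G=F$. Since $F$ and $F^c$ have the same law,

$$2H(V_{\mathcal A}|N_F)\le H(V_{\mathcal A})+4\lambda\le|\mathcal S|\,dk/2+4\lambda .$$

With (7)–(9), this yields

$$\sum_{s\in\mathcal S}\lambda_s\le8\lambda+\sum_tb_t\le240\sigma.$$

There are $2d$ classes, so $\sum_s\lambda_s\le480d\sigma$. Now put

$$\eta_s=4\lambda_s+c_s+\sum_{t=s-d+1}^sa_t.$$

Then $\sum_s\eta_s\le1920d\sigma+32\sigma+26d\sigma\le2000d\sigma$. Fix an $s$ with

$$\eta:=\eta_s\le\frac{2000\,d\,\sigma}{L-d}.\tag{10}$$

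Let $\nu=N_s$. It is uniform and independent of $\Gamma_s$ and the patterns. By Lemma 5(ii),

$$H(\nu|\Gamma_s,V^{[s]})\le I(\nu;N^{s-1}|\Gamma_s,V^{[s]})+H(V^s|N^{s-1},\Gamma_s)+c_s\le\eta.\tag{11}$$

From now on, condition everything on $\Gamma_s$ as well. Let $Q$ and $Q'$ be disjoint subvectors of $V^{[s]}$. Parts (ii) and (iii) of Lemma 5 give

$$I(\nu_F;\nu_{F^c}|Q)\le\eta,\qquad I(Q;Q'|\nu_F)\le\eta,\qquad I(Q;Q'|\nu)\le\eta.\tag{12}$$

With $\iota$ as in Lemma 6, we have the identity

$$\iota(Q,Q')-\iota(Q)-\iota(Q')=I(Q;Q'|\nu)-I(Q;Q'|\nu_F).$$

Hence

$$\big|\iota(Q,Q')-\iota(Q)-\iota(Q')\big|\le\eta.\tag{13}$$

**Step 4: Each block leaves about a fraction $\beta$ of the uncertainty.**

For $s\le t\le s+d$, put

$$h_t=H(\nu\mid\nu_F,V_{s+1},\dots,V_t).$$

Then $h_s=k/2$, and (11) gives $h_{s+d}\le\eta$.

Fix $t\in\{s+1,\dots,s+d\}$. Let $P=(V_{s+1},\dots,V_{t-1})$, and let $U^{(i)}$ be the bits of $U_t$ with label $i$. Thus $V_t=(U^{(1)},U^{(2)})$.

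The relay chooses $U_t$ before it learns anything about the labels of block $t$. So the joint law of $(\nu,\Gamma_s,P,U_t)$ does not depend on the labels of blocks $t,t+1,\dots$. Every information quantity involving only $\nu$, $P$ and the $U^{(i)}$ is therefore invariant under permuting the $m$ labels of block $t$. In particular, all the $\iota(U^{(i)})$ have a common value $x$.

Take $Q_1=(P,U^{(1)})$ and $Q_i=U^{(i)}$ for $i\ge2$. For any pair of these variables, we can permute the labels so that both become subvectors of $V^{[s]}$. Thus (12) supplies all the hypotheses of Lemma 6, including those for bits that were erased.

By (13), $\iota(Q_1)\ge k/2-h_{t-1}+x-\eta$. Lemma 6 now gives

$$mx\le h_{t-1}+(m+1)\eta+\tfrac32m(m-1)\sqrt{x\eta}.$$

For nonnegative numbers, $y^2\le\alpha+\gamma y$ implies $y\le\sqrt\alpha+\gamma$. Applying this with $y=\sqrt x$ gives

$$\sqrt x\le\sqrt{h_{t-1}/m}+\tfrac32m\sqrt\eta .$$

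Two uses of (13) give $h_{t-1}\le h_t+2x+2\eta$. Substituting the bound on $x$, we get

$$\beta h_{t-1}\le h_t+6\sqrt{m\,h_{t-1}\,\eta}+5m^2\eta .$$

Apply the same elementary implication with $y=\sqrt{\beta h_{t-1}}$. Since $m/\beta\le m^2$,

$$\sqrt{h_t}\ge\sqrt{\beta h_{t-1}}-9m\sqrt\eta .$$

Iterate this over the $d$ blocks of the window. As $1/(1-\sqrt\beta)\le m$,

$$\sqrt\eta\ge\sqrt{h_{s+d}}\ge\beta^{d/2}\sqrt{k/2}-9m^2\sqrt\eta .$$

Hence $\eta\ge\beta^dk/(200m^4)=\beta^dn/(50m^4)$. By (10) and (6), every achievable rate satisfies

$$\max\{5-R,\ r\}\ge\frac{\beta^d}{10^5\,m^4\,d}.$$

Since $R\le5$, this implies (2) and completes the proof of Theorem 2. ∎

## VI. Conclusion and Future Work

The two features sought in [4], a deterministic relay and a two-block window, cannot always be had together at full rate, even when each is free alone. On Channel 1, the price is half the rate or one more block. On Channel 2, every finite window needs a positive rate of relay randomness. Each further block reduces that rate by the factor $\beta$, up to an overall factor polynomial in $d$.

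Two questions remain open. The first is the exact value of $C_d(r)$ on Channel 2. The second concerns the worst relative loss that a delay of $d$ blocks causes a deterministic relay, among channels whose ordinary capacity is achievable in two blocks. It is exactly $\frac12$ for $d=2$, and at least of order $d^{-5}$ in general. We do not know whether it tends to zero.
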